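# One Union Bound for Supervised Learning from GAN-Synthetic Data: A Simpler Proof of the G2R Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained on the output of a Generative Adversarial Network (GAN) must eventually be used on real data. The GAN-to-Real (G2R) bound of Chang, Wang, Chou, and Chang controls its real risk by its synthetic risk, the error of a best joint hypothesis, and a disagreement distance. The shortest earlier proof that we know chains two triangle inequalities, one on each dataset. This paper proves the full bound with a single union bound. The classifier's mistakes and its disagreements with the joint hypothesis give two ways to guess whether an example is real, and the two guesses coincide wherever the joint hypothesis is correct. The argument uses no metric property of the loss.

## 1 Introduction

GANs [6] can supply labeled examples when real ones are scarce or confidential. How much accuracy can a classifier lose when it moves from such examples to real data? Chang et al. [3, Theorem 4.1] answer this question with the G2R bound. Their proof, like the shorter one contained in the domain adaptation literature [2], estimates the real and synthetic risks separately and then connects the estimates.

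We treat the difference between the two risks as one quantity. If a classifier errs more often on real data, then guessing "real" whenever it errs distinguishes real examples from synthetic ones. Replacing the true label by the prediction of a second hypothesis can change this guess only when that hypothesis is wrong. Expressed in probabilities, this observation is the G2R bound.

The contributions of this note are:

1. A self-contained proof of the G2R bound, at full strength and for any number of classes, by one union bound (Sec. S1.1).
2. The observation that the same proof handles random labels, any reference hypothesis, and any loss with values in $[0,1]$ (Sec. S1.2).

The inequality is not new, and its earlier proofs are already elementary. Sec. 5 states exactly what our proof saves.

## 2 Related Works

### 2.1 Supervised Learning from GAN-Synthetic Data

The work of [3] formulates the G2R bound, proposes an estimator for it, and evaluates the estimator on image datasets. The work of [12] studies training on a mixture of real and generated data through algorithmic stability. The work of [9] transfers learning rates under a density-ratio assumption and shows how transfer can fail when the two distributions are singular. Our subject is only the proof of the bound in [3].

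### 2.2 Generalization Bound

The G2R inequality is an intermediate step in the proof of the domain adaptation bound of Ben-David et al. [2, Theorem 2], which rests on the triangle inequality for classification error (see also [5]). It is stated explicitly by Long et al. [7, Sec. 3.4]. A signed version appears in [8, Lemma 2.3], and a two-sided derivation appears in [1, Appendix K].

Our ingredients also have precedents. The works of [2, 7] regard the disagreement between two hypotheses as a domain discriminator. The works of [4, 10] estimate the cost of replacing labels by a hypothesis or by pseudo-labels. Comparing the success probabilities of two procedures that agree outside a failure event is standard in cryptography, where Shoup [11] calls it the Difference Lemma. We combine these ideas by treating the classifier's *error* as a discriminator too, so that a single comparison covers both datasets. We are not aware of an earlier proof of the bound in this form.

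## 3 Supervised Learning from GAN-Synthetic Data

We use the setting and notation of [3]. The real dataset $D_r=\langle X_r,f_r\rangle$ consists of a feature distribution and a labeling function. An example from $D_r$ is a pair $(x,y)$ with $x\sim X_r$ and $y=f_r(x)$. Learning proceeds as follows:

Step 1. A conditional GAN is fitted to a sample from $D_r$ and defines a synthetic dataset $D_g=\langle X_g,f_g\rangle$.

Step 2. A training algorithm receives a sample from $D_g$ and returns a hypothesis $h$ in a class $H$.

Step 3. The hypothesis $h$ is used on $D_r$.

We fix the outcome of training, so $D_g$ and $h$ may be arbitrary. All functions and events below are assumed measurable. For two functions $a,b$ from features to labels, write

$$
\epsilon_r(a,b)=\mathbb P_{x\sim X_r}[a(x)\ne b(x)],\qquad
\epsilon_g(a,b)=\mathbb P_{x\sim X_g}[a(x)\ne b(x)].
$$

The real and synthetic risks of $h$ are $\epsilon_r(h,f_r)$ and $\epsilon_g(h,f_g)$. The best joint hypothesis and its combined error are

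$$
h^*\in\arg\min_{h'\in H}\big(\epsilon_r(h',f_r)+\epsilon_g(h',f_g)\big),\qquad
\lambda=\epsilon_r(h^*,f_r)+\epsilon_g(h^*,f_g). \tag{1}
$$

## 4 Bounds for Supervised Learning from GAN-Synthetic Data

We first recall the shortest earlier argument, for comparison only. We then state the G2R bound and describe what else our proof gives.

### 4.1 Domain Adaptation Bound

Put $t=|\epsilon_g(h,h^*)-\epsilon_r(h,h^*)|$. The argument of [2] first needs the triangle inequality $\epsilon(a,c)\le\epsilon(a,b)+\epsilon(b,c)$, which is a union bound. It then runs as follows:

$$
\begin{aligned}
\epsilon_r(h,f_r)
&\le \epsilon_r(h,h^*)+\epsilon_r(h^*,f_r)\\
&\le \epsilon_g(h,h^*)+t+\epsilon_r(h^*,f_r)\\
&\le \epsilon_g(h,f_g)+\epsilon_g(f_g,h^*)+t+\epsilon_r(h^*,f_r)\\
&=\epsilon_g(h,f_g)+\lambda+t .
\end{aligned} \tag{2}
$$

The first line passes through $h^*$ on the real data. The third passes through $f_g$ on the synthetic data, and the last uses the symmetry of $\epsilon_g$. The domain adaptation bound replaces $t$ by its supremum over pairs of hypotheses, whereas the G2R bound keeps $t$.

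### 4.2 GAN-to-Real Bound

**Definition 4.1** ([3]). *The $h\Delta h^*$-distance is*

$$
d_{h\Delta h^*}(X_g,X_r)=2\,\big|\epsilon_g(h,h^*)-\epsilon_r(h,h^*)\big|. \tag{3}
$$

**Theorem 4.1** (G2R bound [3]). *For any datasets $D_r,D_g$ and any $h\in H$, with $h^*$ and $\lambda$ as in Eq. (1),*

$$
\epsilon_r(h,f_r)\le\epsilon_g(h,f_g)+\lambda+\frac12 d_{h\Delta h^*}(X_g,X_r). \tag{4}
$$

The complete proof is in Supplementary Materials S1.1.

### 4.3 Other Losses and Reference Hypotheses

The proof only substitutes one label for an equal label. It therefore needs neither the optimality of $h^*$ nor any structure on the loss beyond boundedness.

**Proposition 4.2.** *Let $P_r,P_g$ be distributions of labeled examples $(x,y)$. Let $h$ be any predictor, let $k$ be any function from features to labels, and let $\ell$ be a loss with values in $[0,1]$. Define*

$$
\begin{aligned}
G&=\mathbb E_{P_r}\,\ell(h(x),y)-\mathbb E_{P_g}\,\ell(h(x),y),\\
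G_k&=\mathbb E_{P_r}\,\ell(h(x),k(x))-\mathbb E_{P_g}\,\ell(h(x),k(x)).
\end{aligned}
$$

*Then*

$$
|G-G_k|\le P_r[k(x)\ne y]+P_g[k(x)\ne y]. \tag{5}
$$

The proof is in Supplementary Materials S1.2. The right-hand side is the combined *classification* error of $k$, whatever $\ell$ is. Examples include asymmetric misclassification costs in $[0,1]$ and top-5 error, where $h$ outputs a set of labels.

### 4.4 Estimating the GAN-to-Real Bound

The estimator $\bar B_{G2R}$ of [3] is the right-hand side of Eq. (4) computed on test sets, with a trained hypothesis $\hat h^*$ in place of $h^*$. Apply Proposition 4.2 to the uniform distributions on those test sets, with the 0–1 loss and $k=\hat h^*$. It shows that the real test error of $h$ never exceeds $\bar B_{G2R}$. This relation, observed experimentally in [3, Sec. 5.3], thus holds for every pair of test sets and every $\hat h^*$.

## 5 Comparison of the Proofs

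All three proofs below bound a difference of disagreement rates by its absolute value. The table lists the remaining work.

| Proof | Estimates | How they are assembled |
|---|---|---|
| Chang et al. [3] | Two reverse triangle inequalities | Insert three cancelling pairs and regroup into three absolute values |
| Ben-David et al. [2], Eq. (2) | Two triangle inequalities, through different intermediate functions | Chain them across the two datasets and use symmetry |
| Sec. S1.1 | One union bound | Evaluate its three probabilities from the definitions |

The saving is modest, since Eq. (2) is itself only a few lines long, and the two arguments are related. If one conditions our union bound on the source of the example, its two halves are the two triangle inequalities of Eq. (2). Our proof shows that these are one statement, so that they need not be found, proved, or chained separately. The term $\lambda$ also enters whole, as twice the probability of one event. Finally, the step that remains is weaker in its requirements: Eq. (2) needs a metric loss, whereas our substitution works for every loss in Proposition 4.2.

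## 6 Conclusion

The G2R bound compares two discriminators. The accuracy of the first measures the generalization gap, and the accuracy of the second measures the disagreement distance. They can differ only where the joint hypothesis errs, so one union bound proves the theorem.

## S1 Supplementary Materials

### S1.1 Proof of Theorem 4.1

*For any datasets $D_r,D_g$ and any $h\in H$, with $h^*$ and $\lambda$ as in Eq. (1),*

$$
\epsilon_r(h,f_r)\le\epsilon_g(h,f_g)+\lambda+\frac12 d_{h\Delta h^*}(X_g,X_r).
$$

*Proof.* Let a fair coin choose $D_r$ or $D_g$, and draw $(x,y)$ from the chosen dataset. One discriminator guesses "real" exactly when $h(x)\ne y$, and a second exactly when $h(x)\ne h^*(x)$. They make the same guess unless $h^*(x)\ne y$, so

$$
\underbrace{\mathbb P[\text{first is right}]}_{\frac12\left(\epsilon_r(h,f_r)+1-\epsilon_g(h,f_g)\right)}
\;\le\;
\underbrace{\mathbb P[\text{second is right}]}_{\frac12\left(\epsilon_r(h,h^*)+1-\epsilon_g(h,h^*)\right)}
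\;+\;
\underbrace{\mathbb P[h^*(x)\ne y]}_{\frac12\lambda}. \tag{S1}
$$

Doubling gives the claim, since $\epsilon_r(h,h^*)-\epsilon_g(h,h^*)\le\frac12 d_{h\Delta h^*}(X_g,X_r)$ by definition. □

### S1.2 Proof of Proposition 4.2

*Proof.* Draw $(x,y)$ from $P_r$ or $P_g$ according to a fair coin, and independently draw $u$ uniformly from $[0,1]$. One discriminator guesses "real" exactly when $u<\ell(h(x),y)$, and a second exactly when $u<\ell(h(x),k(x))$. They are right with probabilities $\frac12(1+G)$ and $\frac12(1+G_k)$, respectively. They make the same guess unless $k(x)\ne y$, so by the union bound each of these probabilities exceeds the other by at most

$$
\mathbb P[k(x)\ne y]=\tfrac12\big(P_r[k(x)\ne y]+P_g[k(x)\ne y]\big).
$$

Doubling gives Eq. (5). □
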